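# Sharp iteration bounds for deterministic dual dynamic programming in fixed state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baucke, Downward and Zakeri solve convex multistage stochastic programmes by enclosing each value function between cuts and a Lipschitz upper-bound function. Their forward pass follows the outcome at which the two bounds disagree most. We determine the worst-case number of iterations of this method, up to a factor depending only on the state dimension $d$.

Suppose that there are $T\ge4$ stages, with at most $M$ pairs of bounding functions in each, that costs are non-negative and lower bounds start at zero, and that the outcomes at each vertex are equally likely. Let the states lie in a Euclidean ball of radius $D$, and let the value functions and bounding functions be $\alpha$-Lipschitz. For $0<\epsilon\le T\alpha D/640$, the worst-case number of iterations needed to reduce the bound gap to $\epsilon$ is of order

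$$MT\Big(\frac{T\alpha D}{\epsilon}\Big)^{d/2}\Big(1+\frac{\alpha D}{\epsilon}\Big)^{1/2}.$$

The accuracy exponent is therefore $(d+1)/2$; earlier estimates for methods of this kind left a range from $d/2-1$ to $d$. Our lower estimate holds for every way of choosing the forward paths, deterministic or random. No change of sampling rule alone can improve the order.

*Keywords:* dynamic programming, SDDP, iteration complexity, inner approximation, Mahler volume

## 1. Introduction

Stochastic dual dynamic programming (SDDP), which originates in [11], builds lower approximations of value functions from cuts along sampled paths. The cuts do not by themselves say when to stop. A deterministic upper bound can be obtained by interpolating upper estimates at finitely many states, as in [12].

In [3], Baucke, Downward and Zakeri build such an upper bound during the run. Each visited state contributes a cut to the lower-bound function and a *column* to the upper-bound function, and the difference between the two functions directs the next forward pass. They show that the gap tends to zero, but give no rate.

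Rates for related methods came later. Lan [9] and Zhang and Sun [13] obtained estimates with exponent $d$ in the accuracy, and these were extended to general noise in [6]. The closest work to ours is [13], which studies an average-cut method with the same kind of upper bound and sampling. With Lipschitz constants and diameters fixed, it gives an upper estimate of order $T(T/\epsilon)^d$ and, for convex problems, a lower estimate with exponent $d/2-1$. Recently Leclère [10] gave an estimate for random sampling which is polynomial in $T$. It has exponent $d+1$, and concerns the quality of the policy rather than a stopping test. Dimension-free estimates are available for modified methods under strong convexity [2].

Approximation theory suggests the exponent $d/2$, since $O(\delta^{-d/2})$ well-placed cuts or columns approximate a Lipschitz convex function on a ball to within $\delta$ [4, 5]. We show that this guess is wrong for the algorithm of [3]. Its columns arrive one at a time, at states chosen by the cuts, and this costs exactly one further half-power of $1/\epsilon$.

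Write

$$\Psi(T,\epsilon)=T\Big(\frac{T\alpha D}{\epsilon}\Big)^{d/2}\Big(1+\frac{\alpha D}{\epsilon}\Big)^{1/2}.\tag{1.1}$$

Under the assumptions of Section 3.1, and with constants depending only on $d$, we prove three results.

- For $\epsilon\le T\alpha D$, following the largest gap closes the root gap to $\epsilon$ in $O(M\Psi)$ iterations (Theorem 3.1). This is the rule of [3] when outcomes are equally likely, as in a sample-average approximation.
- For $T\ge4$ and $\epsilon\le T\alpha D/640$, there is a polyhedral, stage-wise independent problem on which every sampling rule needs $\Omega(M\Psi)$ iterations to close the gap (Theorem 4.1). The example does not rely on the way ties are broken.
- For $M\ge2$, $T\ge5$ and $\epsilon\le\alpha D/1280$, the rule of [3] can need $\Omega(M\Psi)$ iterations merely to make its lower bound $\epsilon$-accurate. On the same problem, which is not stage-wise independent, random sampling does so in at most four iterations on average (Corollary 4.1).

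Both estimates come from one geometric question: how often can a new column lower an upper-bound function by $\delta$, if all columns lie close to the graph of a convex function? To answer it we pair a primal volume with a dual volume. We take this device from the work of Arya, da Fonseca and Mount [1] on polytope approximation. Summing local improvements along a path and charging them to a bounded volume is also the strategy of [10], where a single, primal volume is used.

The geometric question is settled in Section 2. Section 3 describes the algorithm and proves the upper estimate. Section 4 constructs the worst-case problems and discusses the scope of the results.

## 2. Geometric preliminaries

Throughout, $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. The symbols $c_d$ and $C_d$ denote positive constants which depend only on $d$ and may change from line to line.

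### 2.1. Descents of an upper-bound function

A column is a pair $(x,\theta)\in\mathbb R^d\times\mathbb R$. For a finite set $S$ of columns, the upper-bound function of [3, Definition 2.2] is

$$\bar W^S(x)=\max\big\{\mu+\langle\lambda,x\rangle:\ |\lambda|\le\alpha,\ \ \mu+\langle\lambda,x'\rangle\le\theta'\ \ \forall(x',\theta')\in S\big\}.\tag{2.1}$$

It is $+\infty$ if $S$ is empty, and is otherwise convex and $\alpha$-Lipschitz on $\mathbb R^d$. It does not increase when $S$ grows, and it is at most $\theta'$ at $x'$ for each $(x',\theta')\in S$. In this section we take $\alpha=1$.

**Definition 2.1.** Let $\delta,\gamma>0$. A sequence $(x_k,\theta_k)_{k=1}^K$ in $\mathbb B\times\mathbb R$ is a *$(\delta,\gamma)$-descent* if the following two conditions hold.

(i) There is a convex 1-Lipschitz function $f$ on $\mathbb R^d$ with $f(x_k)\le\theta_k\le f(x_k)+\gamma$ for all $k$.

(ii) For each $k$ there is $\lambda_k\in\mathbb B$ such that

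$$\theta_j\ge\theta_k+\delta+\langle\lambda_k,x_j-x_k\rangle\qquad\forall j<k.\tag{2.2}$$

Condition (ii) says that each column lies at least $\delta$ below the upper-bound function of its predecessors. We will show that the longest descents have length of order

$$H(\delta,\gamma)=\sqrt{\gamma(1+\gamma)}\;\delta^{-(d+2)/2}.$$

### 2.2. The length of a descent

We need a weak form of the reverse Santaló inequality. It is classical, and we include its short proof.

**Lemma 2.1.** *Let $E\subset\mathbb R^d$ be compact and convex with non-empty interior, let $r>0$, and put*

$$P=\{v:\langle\lambda-\lambda',v\rangle\le r\ \ \forall\lambda,\lambda'\in E\}.$$

*Then $\operatorname{vol}(E)\operatorname{vol}(P)\ge r^d/(d!)^2$.*

*Proof.* Take a simplex of largest volume in $E$, with vertices $\lambda^0,\dots,\lambda^d$, and let $A$ be the matrix with columns $\lambda^i-\lambda^0$. Then $\operatorname{vol}(E)\ge|\det A|/d!$.

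If $\lambda^0+Az\in E$, replacing $\lambda^i$ by this point multiplies the volume of the simplex by $|z_i|$. Hence $\|z\|_\infty\le1$. It follows that $P$ contains $\{v:\|A^\top v\|_1\le r/2\}$, whose volume is $r^d/(d!\,|\det A|)$. □

**Theorem 2.1.** *If $0<\delta\le\min\{1,\gamma\}$, every $(\delta,\gamma)$-descent has length at most $C_dH(\delta,\gamma)$.*

*Proof.* For $\lambda\in2\mathbb B$ and $x\in\mathbb R^d$, define

$$\phi_k(\lambda)=\max_{j\le k}\{\langle\lambda,x_j\rangle-\theta_j\},\qquad F_k(x)=\max_{\lambda\in2\mathbb B}\{\langle\lambda,x\rangle-\phi_k(\lambda)\}.$$

The functions $\phi_k$ increase with $k$, and the functions $F_k$ decrease. If $g$ is a sub-gradient of $f$ at $x$, then $\phi_k(g)\le\langle g,x\rangle-f(x)$ by (i). Therefore $F_k\ge f$.

Fix $k\ge2$ and put

$$w(\lambda)=\langle\lambda,x_k\rangle-\theta_k-\phi_{k-1}(\lambda),\qquad E_k=\{\lambda\in2\mathbb B:w(\lambda)\ge\delta/2\}.$$

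The function $w$ is concave and 2-Lipschitz, and $w(\lambda_k)\ge\delta$ by (2.2). So $E_k$ is compact and convex, and contains the ball of radius $\delta/4$ about $\lambda_k$. Let $P_k$ be the set given by Lemma 2.1 for $E_k$ and $r=\delta/8$. It is symmetric about the origin. Because $E_k$ contains that ball, $P_k\subset\frac14\mathbb B$.

*The dual volumes.* We have $\phi_k-\phi_{k-1}=\max\{w,0\}$, which is at least $\delta/2$ on $E_k$. Also $\theta_1-\theta_j\le2+\gamma$ for all $j$, so $\phi_K-\phi_1\le6+\gamma$ on $2\mathbb B$. Integrating over $2\mathbb B$ and summing over $k$ gives

$$\sum_{k=2}^K\operatorname{vol}(E_k)\le C_d\,\frac{1+\gamma}{\delta}.\tag{2.3}$$

*The primal volumes.* For $v\in P_k$, write $a(v)=\theta_k+\langle\lambda_k,v\rangle$. We claim that

$$F_{k-1}(x_k+v)\ge a(v)+\delta,\qquad F_k(x_k+v)\le a(v)+\delta/4.\tag{2.4}$$

The first inequality follows by taking $\lambda=\lambda_k$ in the definition of $F_{k-1}$. For the second, observe that

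$$\langle\lambda,x_k+v\rangle-\phi_k(\lambda)-a(v)=\langle\lambda-\lambda_k,v\rangle+\min\{0,w(\lambda)\}.\tag{2.5}$$

If $\lambda\in E_k$, this is at most $\delta/8$. If $\lambda\in2\mathbb B\setminus E_k$, the segment from $\lambda_k$ to $\lambda$ contains a point $\lambda'\in E_k$ with $w(\lambda')=\delta/2$. Write $\lambda-\lambda_k=\tau(\lambda'-\lambda_k)$ with $\tau>1$. Concavity gives $w(\lambda)\le\delta-\tau\delta/2$, so (2.5) is at most

$$\frac{\tau\delta}{8}+\min\Big\{0,\ \delta-\frac{\tau\delta}2\Big\}\le\frac\delta4 .$$

This proves (2.4).

Now let $g_k$ be a sub-gradient of $f$ at $x_k$, and consider

$$Z_k=\big\{(x_k+v,z):\ v\in P_k,\ \ \langle\lambda_k-g_k,v\rangle\le0,\ \ a(v)+\delta/4<z<a(v)+\delta\big\}.$$

By the symmetry of $P_k$, this set has $(d+1)$-dimensional volume at least $\frac38\delta\operatorname{vol}(P_k)$. By (2.4) it lies strictly between the graphs of $F_k$ and $F_{k-1}$, so the sets $Z_k$ are pairwise disjoint. At each of its points,

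$$f(x_k+v)<z<f(x_k)+\gamma+\langle g_k,v\rangle+\delta\le f(x_k+v)+2\gamma.$$

Thus all the $Z_k$ lie in a band of height $2\gamma$ over $\frac54\mathbb B$, and

$$\sum_{k=2}^K\operatorname{vol}(P_k)\le C_d\,\frac\gamma\delta.\tag{2.6}$$

Lemma 2.1, the Cauchy–Schwarz inequality, (2.3) and (2.6) now give

$$(K-1)\frac{(\delta/8)^{d/2}}{d!}\le\sum_{k=2}^K\sqrt{\operatorname{vol}(E_k)\operatorname{vol}(P_k)}\le C_d\frac{\sqrt{\gamma(1+\gamma)}}{\delta}.$$

Since $H(\delta,\gamma)\ge1$, the result follows. □

### 2.3. A long descent

The next lemma shows that Theorem 2.1 is sharp. The columns are placed on a curved wall which surrounds the origin and moves slowly outwards. The construction also has a reflection property that we will use in Section 4.

**Lemma 2.2.** *Let $0<\delta\le1/32$ and $\gamma>0$. There are $K\ge c_dH(\delta,\gamma)$ triples $(z_k,\theta_k,\lambda_k)$ with $0<|z_k|\le1/4$, $0\le\theta_k\le\gamma$ and $|\lambda_k|\le1$ such that*

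$$\theta_j\ge\theta_k+\delta+\langle\lambda_k,\sigma z_j-z_k\rangle\tag{2.7}$$

*whenever $j<k$ and $\sigma=\pm1$, and also when $j=k$ and $\sigma=-1$.*

*Proof.* Put $h=\min\{\gamma,1/8\}$ and $L=\max\{1,\lfloor\gamma\rfloor\}$. The triples are indexed by all combinations of four parameters:

- $i\in\{1,\dots,L\}$;
- $\rho\in[\frac1{16},\frac18]$, on the grid of spacing $2\delta$ that starts at $\frac1{16}$;
- $s\in[\frac12,1]$, on the grid of spacing $\sqrt{2\delta/h}$ that starts at $\frac12$;
- $\xi=(y,\sqrt{1-|y|^2})$, where $y\in8\sqrt\delta\,\mathbb Z^{d-1}$ and $\|y\|_\infty\le1/(2\sqrt d)$. For $d=1$ we take $\xi=1$.

Each $\xi$ is a unit vector whose last coordinate is at least $\sqrt3/2$. Since $8\sqrt\delta\le\sqrt3$, the vectors $\pm\xi$ are pairwise at least $8\sqrt\delta$ apart. Define

$$z=(\rho+hs)\xi,\qquad\theta=L-i+\tfrac12hs^2,\qquad\lambda=s\xi.$$

These satisfy the stated size restrictions. List the triples in increasing lexicographic order of $(i,\rho)$, breaking ties arbitrarily.

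Let primes mark triple $j$, and leave triple $k$ unmarked. Expanding gives

$$\theta'-\theta-\langle\lambda,\sigma z'-z\rangle=(i-i')+\frac h2(s-s')^2+s(\rho-\rho')+\frac s2(\rho'+hs')\,|\xi-\sigma\xi'|^2 .$$

If $i>i'$, this is at least $1-\frac1{16}>\delta$. Otherwise $i=i'$ and $\rho\ge\rho'$, so every term is non-negative. At least one of $s\ne s'$, $\rho>\rho'$ and $\xi\ne\sigma\xi'$ holds, and the corresponding term is at least $\delta$. This proves (2.7).

The number of triples is at least

$$L\cdot\frac1{32\delta}\cdot\frac12\sqrt{\frac h{2\delta}}\cdot\big(16\sqrt{d\delta}\big)^{-(d-1)}.$$

As $L\ge(1+\gamma)/3$ and $h\ge\gamma/(8(1+\gamma))$, this is at least $c_dH(\delta,\gamma)$. □

## 3. Multistage setting

### 3.1. The problem and the algorithm

To account for the sharing of cuts and columns, we identify vertices of the scenario tree that use the same bounding functions. The result is a graph with stages $0,\dots,T$. Stage 0 consists of the root, each stage has at most $M$ vertices, and every vertex of stage $T$ is a leaf. Leaves may also occur earlier.

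A leaf $n$ has a given cost function $V_n$. Any other vertex $n$ has a finite set $\Omega_n$ of outcomes. Outcome $\omega$ has probability $p_\omega$, leads to a vertex $m(\omega)$ of the next stage, and produces the state $f_\omega(x,u)$. Several outcomes may lead to the same vertex. For a family $W=(W_m)$ of functions, put

$$\begin{aligned}(\mathcal B_nW)(x)=\min_{u}\quad&C_n(x,u)+\sum_{\omega\in\Omega_n}p_\omega W_{m(\omega)}\big(f_\omega(x,u)\big)\\ \text{s.t.}\quad&u\in\mathcal U_n(x),\qquad f_\omega(x,u)\in\mathcal X_{m(\omega)}\quad\forall\omega\in\Omega_n.\end{aligned}\tag{3.1}$$

The value functions satisfy $V_n=\mathcal B_nV$, and we wish to compute $V_0(x_0)$. Stage-wise independent noise gives $M=1$ if it enters only the dynamics. If it also enters the costs, $M$ is the number of outcomes per stage.

We impose the convexity and recourse conditions of [3, 7], which are listed in Appendix A. Costs are non-negative, and zero is used as the initial lower bound in place of the value $-\infty$ in [3]. We also assume that:

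- every state set $\mathcal X_n$ lies in $D\mathbb B$;
- every $V_n$ is $\alpha$-Lipschitz on $\mathcal X_n$, and every cut has slope of norm at most $\alpha$, where $\alpha$ is the constant in (2.1).

At leaves, $\underline V_n^k=\bar V_n^k=V_n$ for all $k$. Elsewhere $\underline V_n^0=0$ and $\bar V_n^0=+\infty$. Iteration $k$ has two phases.

*Forward pass.* Start at the root with state $x_0$. At vertex $n$ with state $x$, find a minimiser $u$ of $(\mathcal B_n\underline V^{k-1})(x)$. Select an outcome $\omega$, and move to $m(\omega)$ with state $f_\omega(x,u)$. Stop on reaching a leaf.

*Backward pass.* Treat the visited non-leaf pairs $(n,x)$ in reverse order. Add to $\underline V_n$ the cut given by the value and a sub-gradient of $\mathcal B_n\underline V^k$ at $x$. Add to $\bar V_n$ the column $\big(x,(\mathcal B_n\bar V^k)(x)\big)$, provided that its value is finite.

Here $\underline V_n^k$ is the maximum of zero and the cuts at $n$, and $\bar V_n^k$ is the function (2.1) of the columns at $n$. Bounding functions at unvisited vertices are unchanged.

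A *sampling rule* is any method of selecting the outcomes. It may be random and may depend on the whole history. The *largest-gap rule* selects an outcome which maximises

$$\big(\bar V^{k-1}_{m(\omega)}-\underline V^{k-1}_{m(\omega)}\big)\big(f_\omega(x,u)\big).\tag{3.2}$$

The rule of [3, (3.13)] multiplies (3.2) by $p_\omega$. The two rules agree when the outcomes at each vertex are equally likely.

The lower-bound functions increase with $k$, the upper-bound functions decrease, and

$$\underline V_n^k\le V_n\le\bar V_n^k\quad\text{on }\mathcal X_n.\tag{3.3}$$

To see (3.3), let $\hat V_n(x)=\min_{y\in\mathcal X_n}\{V_n(y)+\alpha|x-y|\}$, which is a convex $\alpha$-Lipschitz extension of $V_n$ to $\mathbb R^d$. By backward induction and the monotonicity of $\mathcal B_n$, cuts lie below $V_n$ on $\mathcal X_n$ and columns lie on or above its graph. Every supporting affine function of $\hat V_n$ is therefore feasible in (2.1).

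The root gap $G^k=\bar V_0^k(x_0)-\underline V_0^k(x_0)$ is non-increasing. We write $I(\epsilon)$ for the number of iterations $k\ge1$ with $G^k>\epsilon$. Dividing states by $D$ and costs by $\alpha D$ replaces $\epsilon$ by $\epsilon/(\alpha D)$, so **in all proofs and constructions we take $\alpha=D=1$**.

### 3.2. The largest-gap rule

Let iteration $k$ visit $(n_0,x_0),\dots,(n_\tau,x_\tau)$, where $n_\tau$ is a leaf. Denote the gaps before and after the iteration by

$$b_t=\big(\bar V_{n_t}^{k-1}-\underline V_{n_t}^{k-1}\big)(x_t),\qquad a_t=\big(\bar V_{n_t}^{k}-\underline V_{n_t}^{k}\big)(x_t).$$

Thus $0\le a_t\le b_t$, $a_0=G^k$ and $b_\tau=0$. The following inequality is standard in the analysis of such methods; compare [3, 13].

**Lemma 3.1.** *Under the largest-gap rule, $a_t\le b_{t+1}$ for $0\le t<\tau$.*

*Proof.* We may assume that $b_{t+1}$ is finite. Let $u$ be the forward control at $n_t$, and put $y_\omega=f_\omega(x_t,u)$. The new column and the feasibility of $u$ give

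$$\bar V^k_{n_t}(x_t)\le(\mathcal B_{n_t}\bar V^{k-1})(x_t)\le C_{n_t}(x_t,u)+\sum_\omega p_\omega\bar V^{k-1}_{m(\omega)}(y_\omega).$$

The new cut and the optimality of $u$ give

$$\underline V^k_{n_t}(x_t)\ge(\mathcal B_{n_t}\underline V^{k-1})(x_t)=C_{n_t}(x_t,u)+\sum_\omega p_\omega\underline V^{k-1}_{m(\omega)}(y_\omega).$$

Hence $a_t$ is at most an average of the quantities (3.2), the largest of which is $b_{t+1}$. □

We now show that the columns at a vertex produce a descent. So do the cuts, when they are read backwards in time.

**Theorem 3.1.** *Under the assumptions of Section 3.1, for $0<\epsilon\le T\alpha D$, the largest-gap rule satisfies*

$$I(\epsilon)\le C_d\,M\,\Psi(T,\epsilon).$$

*This holds for arbitrary probabilities and arbitrary tie-breaking. In particular, it holds for the rule of [3] when the outcomes at each vertex are equally likely.*

*Proof.* Put $\delta=\epsilon/(4T)$. Let $N$ be the greatest length of a $(\delta,2\epsilon)$-descent. By Theorem 2.1, $N\le C_d\Psi(T,\epsilon)$.

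Consider an iteration $k$ with $G^k>\epsilon$. For each $1\le t<\tau$ with $a_t<\epsilon$, define

$$\bar q_t=\Big\lfloor\tfrac1\delta\min\big\{\epsilon,\ (\bar V^{k-1}_{n_t}-\bar V^k_{n_t})(x_t)\big\}\Big\rfloor,\qquad\underline q_t=\Big\lfloor\tfrac1\delta\min\big\{\epsilon,\ (\underline V^{k}_{n_t}-\underline V^{k-1}_{n_t})(x_t)\big\}\Big\rfloor .$$

If $a_t\ge\epsilon$, set both numbers to zero. In either case,

$$\min\{b_t,\epsilon\}-\min\{a_t,\epsilon\}\le\delta(\bar q_t+\underline q_t+2).$$

By Lemma 3.1, $b_1>\epsilon$, and the left-hand sides sum to at least $\min\{b_1,\epsilon\}-\min\{b_\tau,\epsilon\}=\epsilon$. Since $2T\delta=\epsilon/2$, we obtain

$$\sum_{t=1}^{\tau-1}(\bar q_t+\underline q_t)\ge2T.\tag{3.4}$$

Fix any finite set of such iterations, and a vertex $n$. We show that, over these iterations, the numbers $\bar q$ attached to visits to $n$ sum to at most $N$, and so do the numbers $\underline q$.

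*Columns.* Take the visits to $n$ in chronological order. For a visit in iteration $k$ with state $x$, list the $\bar q$ pairs

$$\big(x,\ \bar V^k_n(x)+i\delta\big),\qquad i=\bar q-1,\dots,1,0.$$

Pairs are listed only when the gap after the visit is below $\epsilon$. By (3.3), each listed pair $(x,\theta)$ therefore satisfies $V_n(x)\le\theta\le V_n(x)+2\epsilon$. This is condition (i) of Definition 2.1, with $f=\hat V_n$.

Against earlier pairs from the same visit, (2.2) holds for any slope. Suppose that there is a pair $(x',\theta')$ from an earlier visit. Then $\bar V_n^{k-1}$ is finite, and we let $\lambda$ be a sub-gradient of it at $x$. For every such pair,

$$\theta'\ge\bar V^{k-1}_n(x')\ge\bar V^{k-1}_n(x)+\langle\lambda,x'-x\rangle\ge\theta+\delta+\langle\lambda,x'-x\rangle.$$

The list is thus a $(\delta,2\epsilon)$-descent.

*Cuts.* Take the visits in reverse chronological order. For a visit in iteration $k$ with state $x$, list the $\underline q$ pairs

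$$\big(x,\ \underline V^k_n(x)-i\delta\big),\qquad i=1,\dots,\underline q.$$

Now $V_n(x)-2\epsilon\le\theta\le V_n(x)$ for each listed pair, which is condition (i) with $f=\hat V_n-2\epsilon$. Pairs from the same visit again satisfy (2.2) for any slope.

Let $\lambda$ be a sub-gradient of $\underline V_n^k$ at $x$. A pair $(x',\theta')$ listed for an iteration $k'>k$ satisfies

$$\theta'\ge\underline V^{k'-1}_n(x')\ge\underline V^k_n(x')\ge\underline V^k_n(x)+\langle\lambda,x'-x\rangle\ge\theta+\delta+\langle\lambda,x'-x\rangle.$$

This list is also a $(\delta,2\epsilon)$-descent.

There are at most $MT$ vertices in stages $1,\dots,T-1$. Summing (3.4) over the iterations gives $2T\,I(\epsilon)\le2MTN$, as required. □

## 4. Worst-case problems

Each iteration updates only one successor of a visited vertex. The column formed at that vertex therefore uses out-of-date information about the other successors. We make the states follow the sequence of Lemma 2.2, so that this delay adds $\delta/2$ to the upper bound at every stage.

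### 4.1. A test problem

Let $M\ge1$, $T\ge4$ and $0<\epsilon\le T/640$. Apply Lemma 2.2 with

$$\gamma=\epsilon,\qquad\delta=\frac{5\epsilon}{T-3}\le\frac{20\epsilon}T\le\frac1{32}.$$

It supplies $K\ge c_d\Psi(T,\epsilon)$ triples $(z_k,\theta_k,\lambda_k)$. Put $J=MK$ and $w_r=z_{\lceil r/M\rceil}$ for $1\le r\le J$. We call the iterations $(k-1)M+1,\dots,kM$ *block $k$*.

The first two stages steer the state to $\pm w_r$ in iteration $r$. They use the fact that Kelley's method [8], applied to a parabola, performs bisection.

Let $y_1=1$ and $y_2=0$. For $r\ge3$, let $y_r$ be the midpoint of the nearest earlier terms on either side of $1/3$. These numbers are distinct and dyadic, so none equals $1/3$. Write

$$\ell_r(y)=2y_ry-y_r^2=y^2-(y-y_r)^2.$$

Take a polytope $Q=-Q$ with $\frac14\mathbb B\subset Q\subset\frac12\mathbb B$, and use the state set $(1+t/T)Q$ at stage $t$. Put $\eta=\min\{1/8,\epsilon/200\}$. Choose $\nu>0$ so small that

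$$\nu\|w_r-w_j\|_1<(y_r-y_j)^2\quad\forall j\ne r,\qquad\nu\|u-w_r\|_1\le1\quad\forall u\in Q,\ \forall r.\tag{4.1}$$

With $e_1$ denoting the first unit vector, the stages are as follows.

- **Stage 0.** The state is $0$ and the control is $y\in[0,1]$. The cost is $\frac23\eta(1-y)$. There is one outcome, with next state $ye_1/4$.
- **Stage 1.** There is one vertex, with control $u\in Q$ and cost
$$C_1(x,u)=\eta\Big(10+\max_{r\le J}\big\{\ell_r(4\langle e_1,x\rangle)+\nu\|u-w_r\|_1\big\}\Big).$$
There are $2M$ equally likely outcomes $(i,\sigma)\in\{1,\dots,M\}\times\{\pm1\}$. Outcome $(i,\sigma)$ leads to vertex $i$ of stage 2, with state $\sigma u$.
- **Stages $2,\dots,T-1$.** There are $M$ vertices, with no decisions and no costs. The $2M$ outcomes $(i,\sigma)$ are equally likely, and lead to vertex $i$ of the next stage with state $\sigma x$.
- **Stage $T$.** There are $M$ leaves, with zero cost.

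The noise is stage-wise independent and the data are polyhedral. Appendix A verifies the assumptions of Section 3.1. By (4.1), every policy has cost between $0$ and $13\eta<\epsilon/8$.

### 4.2. Results

**Lemma 4.1.** *Under any sampling rule, iteration $r\le J$ chooses $y=y_r$ at stage 0 and $u=w_r$ at stage 1. These minimisers are unique, as are the cuts of that iteration.*

*Proof.* Every visited state is interior to its state set. By backward induction, the cuts at stages $2,\dots,T-1$ are all zero. The root problem does not depend on the root state, so its cuts have slope zero.

For $y$ near $y_r$, (4.1) gives

$$\ell_r(y)>\ell_j(y)+\nu\|w_r-w_j\|_1\qquad\forall j\ne r.$$

Hence, for $x$ near $y_re_1/4$, the stage-1 problem has the unique solution $w_r$, and its value is $\eta\big(10+\ell_r(4\langle e_1,x\rangle)\big)$. This affine function is the only possible cut at $y_re_1/4$. It is positive on the state set, so it dominates the initial lower bound.

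It remains to follow the root control, which we do by induction on $r$. In iteration 1 the root minimises $1-y$ and chooses $y_1=1$. In iteration $r\ge2$ it minimises

$$\max_{j<r}\{\ell_j(y)-2y/3\}$$

over $[0,1]$. For $r=2$ this function has slope $4/3$, so the minimiser is $y_2=0$. For $r\ge3$, the maximum is attained by the $y_j$ nearest to $y$, and the slope of that piece is $2(y_j-1/3)\neq0$. The slope changes sign at the midpoint $y_r$, which is therefore the unique minimiser. □

The values of the columns need not be computed. It suffices to compare them with the heights $\theta_k$.

**Lemma 4.2.** *For $2\le t\le T-1$, put $\kappa_t=(T-1-t)\delta/2-\epsilon$. Under any sampling rule, a column created at stage $t$ during block $k\le K$ has state $\pm z_k$ and value at least $\theta_k+\kappa_t$.*

*Proof.* The claim about the state follows from Lemma 4.1. For the value, we use backward induction on $t$. At stage $T-1$ every column has value $0\ge\theta_k-\epsilon$.

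Suppose that the claim holds at stage $t+1$. A column created at stage $t$ during block $k$ has value

$$\frac1{2M}\sum_{i=1}^M\sum_{\sigma=\pm1}\bar V_{t+1,i}(\sigma z_k),\tag{4.2}$$

where $\bar V_{t+1,i}$ is the current upper-bound function of vertex $i$ at stage $t+1$. Fix $(i,\sigma)$, and consider the affine function

$$x\mapsto\theta_k+\kappa_{t+1}+\langle\lambda_k,\sigma x-z_k\rangle.\tag{4.3}$$

Its slope has norm at most 1, and its value at $\sigma z_k$ is $\theta_k+\kappa_{t+1}$.

Each existing column of vertex $i$ was created in some block $j\le k$. It has state $\sigma'z_j$ for some sign $\sigma'$, and value at least $\theta_j+\kappa_{t+1}$. By (2.7), the function (4.3) lies at least $\delta$ below this column unless $j=k$ and $\sigma'=\sigma$. In that remaining case it lies on or below the column.

From (2.1) we conclude that

$$\bar V_{t+1,i}(\sigma z_k)\ge\theta_k+\kappa_{t+1}.$$

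The right-hand side can be increased by $\delta$ unless vertex $i$ has received a column at $\sigma z_k$ during block $k$.

Block $k$ creates at most $M$ columns at stage $t+1$. At least $M$ of the $2M$ terms in (4.2) therefore have the additional $\delta$. Hence (4.2) is at least $\theta_k+\kappa_{t+1}+\delta/2=\theta_k+\kappa_t$. □

**Theorem 4.1.** *Let $d,M\ge1$, $T\ge4$ and $0<\epsilon\le T\alpha D/640$. There is a polyhedral, stage-wise independent problem, satisfying the assumptions of Section 3.1 and having equally likely outcomes at each vertex, on which every run of every sampling rule has*

$$I(\epsilon)\ge c_d\,M\,\Psi(T,\epsilon).$$

*Proof.* Use the test problem, and consider its first $J\ge c_dM\Psi(T,\epsilon)$ iterations. By Lemma 4.2, every column at stage 2 has value at least

$$\kappa_2=\frac{(T-3)\delta}2-\epsilon=\frac{3\epsilon}2.$$

Taking $\lambda=0$ in (2.1) shows that the stage-2 upper-bound functions are at least $3\epsilon/2$ everywhere. Costs are non-negative, so the same holds at stage 1, and then at the root. The root lower bound is at most $V_0(x_0)<\epsilon/8$. Thus $G^r>\epsilon$ for all $r\le J$. □

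### 4.3. Accuracy of the lower bound

In the test problem, only the upper bound is slow. Under the rule of [3], however, a slow upper bound in one branch can draw the forward pass away from a real error in another.

The experiments in [3, Section 4.2] show the lower bound initially trailing that of random sampling, and the authors attribute this to the effort spent on the upper bound. In the worst case, this lag lasts for as many iterations as Theorem 3.1 allows, up to a constant.

**Corollary 4.1.** *Let $d\ge1$, $M\ge2$, $T\ge5$ and $0<\epsilon\le\alpha D/1280$. There is a polyhedral problem, satisfying the assumptions of Section 3.1 and having equally likely outcomes at each vertex, with the following properties.*

*(a) Under the rule of [3], for at least $c_dM\Psi(T,\epsilon)$ iterations, both the root lower bound and the expected cost of the policy defined by the cuts differ from $V_0(x_0)$ by at least $2\epsilon$.*

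*(b) If outcomes are sampled independently according to their probabilities, both differences are at most $\epsilon$ after an expected number of at most four iterations.*

*Proof.* Put $h=8\epsilon\le1/160$. Take a new root with no decisions or costs, and two equally likely outcomes leading to vertices $A$ and $B$, each with state $0$.

Vertex $A$ is the root of the test problem with parameters $M-1$, $T-1$ and $h$. The corresponding number $J$ is at least $c_dM\Psi(T,\epsilon)$. Every policy starting from $A$ has cost in $[0,\epsilon]$.

At $B$, the control is $y\in[-1,1]$, the cost is $h(1-y)/2$, and the next state is $ye_1/4$ at a vertex $B'$. Vertex $B'$ has no decisions and has cost $h(1+4|\langle e_1,x\rangle|)$. It leads to a leaf with state $0$ and zero cost. We use the state set $2Q$ at $B'$, and $Q$ at the other new vertices. No stage has more than $M$ vertices. The value at $B$ is

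$$\min_{y\in[-1,1]}\ \big\{h(1-y)/2+h(1+|y|)\big\}=3h/2,$$

attained only at $y=0$.

The first visit to $B$ chooses $y=1$. In terms of $y$, it gives $B'$ the cut $h(1+y)$ and the upper-bound function $2h+|y-1|/4$. The bounds at $B$ then become $h$ and $2h$, and the cuts prescribe $y=-1$.

So after one visit the gap at $B$ equals $h$. By the proof of Theorem 4.1, the gap at $A$ exceeds $h$ throughout its first $J$ visits. Hence the rule of [3] visits $B$ at most once in the first $J$ iterations.

During those iterations the lower bound at $B$ is at most $h$. The policy at $B$ chooses $y=\pm1$ and costs at least $2h$. Since $B$ has probability $1/2$, both errors at the root are at least $h/4=2\epsilon$. This proves (a).

A second visit to $B$ adds the cut $h(1-y)$ at $B'$. The lower bound and the policy at $B$ are then exact, and both errors at the root are at most $\epsilon/2$. Under random sampling, the expected time of this visit is four. This proves (b). □

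### 4.4. Discussion

Theorems 3.1 and 4.1 together show that the rule of [3] has the best worst-case order of any sampling rule, for equally likely outcomes and the stated range of $\epsilon$. With $\alpha=D=1$, this order is

$$M\,T^{(d+2)/2}\,\epsilon^{-(d+1)/2}\quad\text{if }\epsilon\le1,\qquad\qquad M\,T\,(T/\epsilon)^{d/2}\quad\text{if }\epsilon\ge1.$$

For a single state variable and $\epsilon\le1$, it is $MT^{3/2}/\epsilon$. The exponent $d/2$ of approximation theory is recovered when the total tolerance is at least $\alpha D$.

The scope of the results is as follows.

- Theorem 4.1 concerns the updates of Section 3.1, in which one column is added at each visited vertex and old columns keep their values. It does not cover methods that place columns at other states or recompute them, as in the backward recursion of [12]. A better worst-case order requires a change to the updates or to the choice of controls.
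- The constants $c_d$ and $C_d$ are not claimed to be sharp in $d$.
- The stage-1 cost of the test problem has $J$ terms, with coefficients of up to $O(J)$ binary digits in the $\ell_r$. The lower estimate is therefore one in $M$, $T$ and $\epsilon$, and not in the length of the input.
- Theorem 3.1 makes no assertion about the probability-weighted rule when the probabilities are unequal.

## Appendix A. Technical conditions

We require the following at every vertex, after [3, 7].

1. The state set $\mathcal X_n$ is non-empty, convex and compact.
2. The multifunction $\mathcal U_n$ has a convex graph and non-empty compact values.
3. The cost $C_n$ is non-negative, convex and lower semicontinuous. At a leaf, $V_n$ is non-negative, convex and Lipschitz on $\mathcal X_n$.
4. The maps $f_\omega$ are affine.
5. For every $x$ in some neighbourhood of $\mathcal X_n$ within its affine hull, $C_n(x,\cdot)$ is finite on $\mathcal U_n(x)$, and the constraints in (3.1) are feasible.

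Conditions 1, 2 and 4 are immediate for the test problem, where a vertex without decisions has control set $\{0\}$. Its state sets lie in $\mathbb B$.

For condition 3, note that $\ell_r(4\langle e_1,x\rangle)\ge-9$ on $\mathbb B$. Thus $C_1\ge\eta$ on $\mathbb B\times Q$. Replacing $C_1$ by $\max\{C_1,0\}$ makes it non-negative everywhere, and changes nothing near the state set.

Condition 5 holds at stages 0 and 1 because the next state lies in $Q$. At later stages it holds because $\pm(1+t/T)Q$ lies in the interior of $(1+(t+1)/T)Q$.

The stage-1 cost is $8\eta$-Lipschitz in $x$, with $8\eta\le1$, and its control set does not depend on $x$. Hence the stage-1 value function and cuts are 1-Lipschitz. All other value functions and cuts are constant.

The vertices added in Corollary 4.1 satisfy the same conditions. Among their value functions, only that of $B'$ depends on the state, and it is $4h$-Lipschitz with $4h\le1$.

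## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount. Optimal area-sensitive bounds for polytope approximation. *Proceedings of the 28th Symposium on Computational Geometry*, 2012. Full version: arXiv:2306.15648.

[2] P. Barros and V. Guigues. Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations. arXiv:2606.10161, 2026.

[3] R. Baucke, A. Downward and G. Zakeri. A deterministic algorithm for solving multistage stochastic programming problems. Preprint, 2017.

[4] E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

[5] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

[6] M. Forcier and V. Leclère. Trajectory following dynamic programming algorithms without finite support assumptions. *Journal of Convex Analysis*, 30, 2023.

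[7] P. Girardeau, V. Leclère and A. B. Philpott. On the convergence of decomposition methods for multistage stochastic convex programs. *Mathematics of Operations Research*, 40(1):130–145, 2015.

[8] J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8(4):703–712, 1960.

[9] G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191:717–754, 2022.

[10] V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

[11] M. V. F. Pereira and L. M. V. G. Pinto. Multi-stage stochastic optimization applied to energy planning. *Mathematical Programming*, 52:359–375, 1991.

[12] A. B. Philpott, V. L. de Matos and E. C. Finardi. On solving multistage stochastic programs with coherent risk measures. *Operations Research*, 61(4):957–970, 2013.

[13] S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196:935–985, 2022.
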